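\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Fq}{\mathbb F_{q}}
\newcommand{\FF}[1]{\mathbb F_{q^{#1}}}
\newcommand{\Gab}{\mathcal G(n,k)}
\newcommand{\qbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE Superexponential Lists for Gabidulin Codes\\[1mm] below the Johnson Radius}

\bigskip

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
Below the Johnson radius, the known lower bounds on the list size of a Gabidulin code of length $n$ over $\FF{n}$ have the form $q^{O(n)}$.
We prove the bound $q^{\Omega(n^2)}$ for every fixed positive rate and every fixed relative radius above half the relative distance, provided that $n$ has two coprime divisors which are bounded and sufficiently large.
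This covers all lengths outside a set of arbitrarily small density, and the order of the exponent is optimal.
The bound holds for all evaluation points and extends to fields $\FF{m}$ with $m$ slightly larger than $n$, the divisor condition then being imposed on $m$.
For two special families of parameters we give bounds with better constants.
}
\end{center}

\section{Introduction}
A Gabidulin code \cite{Delsarte,Gabidulin} of length $n$ and minimum rank distance $d$ over $\FF{m}$ has at most one codeword in a ball of radius $\tau<d/2$.
For larger $\tau$, the maximum number $\ell$ of codewords in a ball limits every list decoder.
Following work of Faure \cite{Faure}, Wachter-Zeh \cite{WZ12,WZ13} proved for $\tau<d$ that
\begin{equation}\label{eq:wz}
\ell\ \geq\ q^{\,m+\tau(m+n-\tau)-md}.
\end{equation}
For $n=m$, this exponent exceeds $n$ only beyond the Johnson radius $\tau_J=n-\sqrt{n(n-d)}$.

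Raviv and Wachter-Zeh \cite{RWZ} found large lists below $\tau_J$ under divisibility conditions.
For instance, $\ell\geq (q^n-1)/(q^\tau-1)$ if $n=m$, $d=2\tau$ and $\tau\mid n$.
Trombetti and Zullo \cite{TZ} and Santonastaso and Zullo \cite{SZ} extended this approach to further codes and parameters, and the latter ask what happens when $n\nmid m$.
To our knowledge, all published lower bounds for Gabidulin codes with $n=m$ and $\tau\leq\tau_J$ have an exponent of order at most $n$.
The upper bound of \cite{WZ12,WZ13}, in contrast, has an exponent of order $n^2$ once $\tau-d/2$ is proportional to $n$.
Lists of that size were known in this range for specially constructed non-linear codes \cite{WZ13}.

In this paper, we show that for most lengths the true exponent for Gabidulin codes is quadratic.
Fix a positive rate and a relative radius above half the relative distance.
For all $n=m$ outside a set of arbitrarily small density, some ball contains $q^{\Omega(n^2)}$ codewords, which is a fixed power of the size of the whole code (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
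The same holds for every large $n$ if $m$ is the next multiple of a suitable constant.
The evaluation points are arbitrary.
Some restriction on $m/n$ is unavoidable, since random Gabidulin codes have small lists up to nearly the minimum distance when $m/n$ is large \cite{GXYZ,YZ}.

Two further bounds have better constants.
If $n=m$ is twice a power of the characteristic, then, for fixed $q$ and fixed positive rate, the lists are exponential already at radius $d/2+O(\sqrt n)$ (Theorem~\ref{thm:char}).
If $n=m$ and $\tau\mid n$, the bound of Raviv and Wachter-Zeh quoted above gains a factor of about $q^{(\tau-d/2)^2}$ for $d/2\leq\tau<d$ (Theorem~\ref{thm:trace}).
None of our results gives a quadratic exponent when $m$ is prime.

All three proofs use the fact that one linearized polynomial of $q$-degree $l$ can have about $q^{l^2/4}$ factorizations into two factors.
This follows from Ore's theory \cite{Ore} and was made explicit by Giesbrecht \cite{Giesbrecht}.
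We build the received word from the product and obtain the codewords from its factorizations.
The main proof also applies Dirichlet's principle to subspace polynomials, as in \cite{BKR,WZ12,RWZ}, but it fixes their coefficients only modulo a subfield.

\section{Preliminaries}
\subsection{Definitions and Notations}
Throughout, $F=\FF{m}$ has characteristic $p$.
Dimensions, subspaces and linear maps are over $\Fq$ unless another field is named.
The \emph{rank} of a word in $F^n$ is the dimension of the span of its entries, and $\mathcal B_\tau(\mathbf r)$ is the set of words whose difference from $\mathbf r$ has rank at most $\tau$.

We write $\sigma$ for the polynomial $x^q$ and identify $\lambda\in F$ with $\lambda x$.
For a subfield $L\subseteq F$, the ring $L[\sigma]$ consists of the \emph{linearized polynomials} $\sum_i f_i\sigma^i$ with $f_i\in L$.
\emph{Products in this ring are compositions}, so $\sigma\lambda=\lambda^q\sigma$.
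The degree in $\sigma$ is called the $q$-degree.
It is additive on products, so nonzero factors can be cancelled.

We use the following standard facts \cite{Ore}, \cite[Section~3.4]{LN}.
The roots in $F$ of a nonzero polynomial of $q$-degree $s$ form a subspace of dimension at most $s$.
If $\FF{a}\subseteq L$ and $W\subseteq L$ is an $\FF{a}$-subspace of $\FF{a}$-dimension $s$, then its \emph{subspace polynomial} $M_W$, the monic polynomial whose roots are the elements of $W$, each taken once, has the form
\begin{equation}\label{eq:subspacepoly}
M_W=\sigma^{as}+\sum_{i=0}^{s-1}\omega_i\sigma^{ai},\qquad \omega_i\in L .
\end{equation}
If $S\in L[\sigma]$ vanishes on $W$, then $S=gM_W$ for some $g\in L[\sigma]$.
The Gaussian binomial $\qbinom{h}{s}_Q$ counts the $s$-dimensional $\mathbb F_Q$-subspaces of $\mathbb F_Q^h$ and is at least $Q^{s(h-s)}$.

\begin{definition}[Gabidulin Code \cite{Gabidulin}]
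Let $1\leq k\leq n\leq m$ and let $\alpha_1,\dots,\alpha_n\in F$ be linearly independent. Then
\[
\Gab=\big\{(f(\alpha_1),\dots,f(\alpha_n)) : f\in F[\sigma],\ \deg_q f<k\big\}.
\]
\end{definition}
Different polynomials give different codewords, and the minimum rank distance is $d=n-k+1$.
All our statements hold for every choice of the $\alpha_i$.

\subsection{Problem Statement}
\begin{problem}[Exponent of the List Size]
For $d/2\leq\tau<d$, determine the order of magnitude of $\log_q\ell$, where
\[
\ell=\max_{\mathbf r\in F^n}\big|\mathcal B_\tau(\mathbf r)\cap\Gab\big| .
\]
\end{problem}
We measure the excess over unique decoding by
\[
w=\min\{2\tau,n\}-d=\min\{2\tau-d,\ k-1\}.
\]
For $n=m$, the size of the code and the upper bound of \cite[Theorem~2]{WZ13} give $\log_q\ell=O((w+1)n)$.
A quadratic exponent therefore requires $w=\Omega(n)$.

\section{A Lower Bound with Quadratic Exponent}
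We need three lemmas.
The first one allows us to construct the list on any sufficiently large subspace of $F$, regardless of the evaluation points.

\begin{lemma}\label{lem:transfer}
Let $B\subseteq F$ be a subspace and $r:B\to F$ a linear map.
Let $\mathcal P\subseteq F[\sigma]$ be a set of polynomials of $q$-degree at most $D$ such that $\dim\,(r-f)(B)\leq\tau$ for all $f\in\mathcal P$.
If $\dim B\geq\frac mn(d+D)$, then $\ell\geq|\mathcal P|$.
\end{lemma}
\begin{proof}
We have $0\leq n(m-\dim B)\leq m(n-d-D)<m(k-D)$.
The polynomials $c$ of $q$-degree less than $k-D$ form a space of dimension $m(k-D)$, and the conditions $c(\alpha_1),\dots,c(\alpha_n)\in B$ amount to $n(m-\dim B)$ homogeneous linear equations.
Hence some $c\neq0$ satisfies them.

The products $fc$ with $f\in\mathcal P$ are distinct and have $q$-degree less than $k$, so they define $|\mathcal P|$ codewords.
Let $\mathbf r$ have the entries $r(c(\alpha_i))$.
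All entries of the difference between $\mathbf r$ and the codeword of $fc$ lie in $(r-f)(B)$, so this difference has rank at most $\tau$.
\end{proof}

The second lemma provides subspaces of almost any dimension that are invariant under a large subring of $F[\sigma]$.

\begin{lemma}\label{lem:chain}
Let $u\mid m$.
There is a divisor $a$ of $m$ with $u\mid a\mid u^3$ such that, for $E=\FF{m/a}$ and $\pi=\sigma^a$, there is a chain of $\pi$-invariant $E$-subspaces from $\{0\}$ to $F$ whose dimension over $\Fq$ grows by at most $m/u$ in each step.
If $\gcd(u,m/u)=1$, one can take $a=u$.
\end{lemma}
\begin{proof}
Write $u$ as a product of powers of distinct primes.
Let $u_2$ be the product of those prime powers whose cube divides $m$, and let $u_1=u/u_2$.
Let $a_1$ be the largest divisor of $m$ all of whose prime factors divide $u_1$.
Then $u_1\mid a_1\mid u_1^3$, $\gcd(a_1,m/a_1)=1$ and $u_2^3\mid m/a_1$.
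Put $a=a_1u_2^2$.
If $\gcd(u,m/u)=1$, then $u_2=1$ and $a=u$.

The field $E'=\FF{m/a_1}$ has degree $u_2^2$ over $E$, and its Galois group over $E$ is generated by $\rho=\sigma^{m/a}$.
By the normal basis theorem, $E'$ is isomorphic to the module $E[X]/(X^{u_2^2}-1)$, where $X$ acts as $\rho$.
The field $\FF{u_2}$ lies in $E$ and is fixed pointwise by $\pi$.
Thus, for every divisor $P$ of $X^{u_2^2}-1$ in $\FF{u_2}[X]$, the kernel of $P(\rho)$ in $E'$ is an $E$-subspace of $E$-dimension $\deg P$.
It is $\pi$-invariant because $\pi$ commutes with $P(\rho)$.

Let $u_0$ be the largest divisor of $u_2$ coprime to $p$.
The roots of $X^{u_2^2}-1$ have order dividing $u_0^2$.
Euler's function satisfies $\varphi(u_0^2)=u_0\varphi(u_0)$, so $(q^{u_2})^{\varphi(u_0)}\equiv1\pmod{u_0^2}$.
Every irreducible factor of $X^{u_2^2}-1$ over $\FF{u_2}$ therefore has degree at most $\varphi(u_0)\leq u_2$.
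Multiplying these factors together one at a time gives a chain from $\{0\}$ to $E'$ with steps of dimension at most $u_2m/a\leq m/u$.

Finally, let $\beta_1,\dots,\beta_{a_1}$ be a basis of $\FF{a_1}$.
Since $\gcd(a_1,m/a_1)=1$, we have $F=\bigoplus_i\beta_iE'$.
Multiplication by $\beta_i$ is $E$-linear and commutes with $\pi$.
Running through the chain in each summand in turn proves the claim.
\end{proof}

For coprime divisors $a,v$ of $m$, we use the notation
\begin{equation}\label{eq:fields}
h=\frac m{av},\qquad K=\FF{h},\qquad L=\FF{ah},\qquad E=\FF{vh},\qquad \pi=\sigma^a .
\end{equation}
Then $K=L\cap E$, the fields $L$ and $E$ generate $F$, and $[F:E]=[L:K]=a$.
Hence a $K$-basis of $L$ is also an $E$-basis of $F$.
A $\pi$-invariant $E$-subspace is preserved by all polynomials in $\pi$ with coefficients in $K$.
The third lemma shows that polynomials with a suitable leading coefficient in $L$ move it almost completely.

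\begin{lemma}\label{lem:expand}
With the notation \eqref{eq:fields}, let $h\geq2a$ and let $A$ be a $\pi$-invariant $E$-subspace with $0<\dim A\leq m/2$.
There is a nonzero $\lambda\in L$ such that every $\theta=\lambda\pi^s+\sum_{i<s}\theta_i\pi^i$ with $s\geq1$ and $\theta_i\in L$ satisfies
\[
\dim\big(A+\theta(A)\big)\ \geq\ 2\dim A-\frac{a^2s}2 .
\]
\end{lemma}
\begin{proof}
Let $j=\dim_EA\leq a/2$.
There are at most $(|E|^j-1)^2<|F|-1$ quotients of two nonzero elements of $A$.
So for some $\mu\in F$, the $E$-linear map $A\to F/A$, $y\mapsto\mu y+A$, is injective.
Expand $\mu$ in a $K$-basis of $L$, with coordinates in $E$.
The matrix entries of this map are linear forms in these $a$ coordinates, so some $j\times j$ minor is a nonzero polynomial of degree $j$ in them.
As $j<|K|$, it does not vanish on all of $K^a$.
This gives a nonzero $\lambda\in L$ with $A\cap\lambda A=\{0\}$.

Let $U=\{y\in A:\theta(y)\in A\}$.
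Then $\dim(A+\theta(A))=2\dim A-\dim U$, and it remains to bound $\dim U$.
Choose an $E$-linear map $\psi:F\to A$ with $\psi(y)=0$ and $\psi(\lambda y)=y$ for all $y\in A$.
For $y\in U$, applying $\psi$ to $\theta(y)$ yields
\[
\pi^s(y)=-\sum_{i<s}\psi\big(\theta_i\,\pi^i(y)\big).
\]
Therefore $Y=(y,\pi(y),\dots,\pi^{s-1}(y))\in A^s$ solves $\pi(Y)=C(Y)$, where $\pi$ acts on each coordinate and $C$ is a fixed $E$-linear endomorphism of $A^s$.

The solutions of this equation form a vector space over $E_0=E\cap\FF{a}$.
We show by the usual descent argument that solutions independent over $E_0$ are independent over $E$.
Otherwise, take a shortest $E$-linear relation $\sum_ic_iY_i=0$ among them, with $c_1=1$.
Applying $\pi^{-1}C$ gives $\sum_i\pi^{-1}(c_i)Y_i=0$.
The difference of the two relations is shorter, hence trivial.
So all $c_i$ lie in $E_0$, a contradiction.
The solution space thus has $E_0$-dimension at most $js$, and $\dim U\leq ajs\leq a^2s/2$.
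\end{proof}

\begin{theorem}[Lower Bound with Quadratic Exponent]\label{thm:main}
Let $u$ and $v$ be coprime divisors of $m$.
Consider any Gabidulin code $\Gab$ over $\FF{m}$ and a radius $\tau<d$ with
\begin{equation}\label{eq:cond}
\min\{2\tau,m\}\ \geq\ \frac mn\Big(d+\frac{2m}v\Big)+\frac{2m}u .
\end{equation}
For $n=m$, this condition reads $w\geq 2n/u+2n/v$. Then
\[
\log_q\ell\ \geq\ \frac{m^2}{4u^9v^2}-u^3 .
\]
If in addition $\gcd(u,m/u)=1$, then $\log_q\ell\geq \dfrac{m^2}{4u^3v^2}-u$.
\end{theorem}

\begin{proof}
Take $a$ from Lemma~\ref{lem:chain}.
It is coprime to $v$, so we can use the notation \eqref{eq:fields}.
Put $l=ah=m/v$.
Since $h^2/(4a)=m^2/(4a^3v^2)$, both claims follow from
\begin{equation}\label{eq:goal}
\log_q\ell\ \geq\ \frac{h^2}{4a}-a .
\end{equation}
This is trivial for $h<2a$, so let $h\geq2a$ and $s=\lfloor h/(2a)\rfloor$.

Let $A$ be the last member of the chain of Lemma~\ref{lem:chain} with $\dim A\leq\min\{\tau,m/2\}$.
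By \eqref{eq:cond},
\begin{equation}\label{eq:dimA}
2\dim A\ >\ \min\{2\tau,m\}-\frac{2m}u\ \geq\ \frac mn(d+2l).
\end{equation}
In particular $A\neq\{0\}$.
Let $\lambda\in L$ be given by Lemma~\ref{lem:expand}.

\emph{The factorizations.}
The field $L$ has dimension $h$ over $\FF{a}$, so it has at least $q^{as(h-s)}$ subspaces $W$ of dimension $s$ over $\FF{a}$.
By \eqref{eq:subspacepoly}, each $\lambda M_W$ is a polynomial in $\pi$ with leading term $\lambda\pi^s$ and $s$ further coefficients in $L$.
The images of these coefficients in the additive group $L/K$ can be chosen in $q^{(a-1)hs}$ ways.
Hence they agree for all $W$ in some family $\mathcal W$ with
\[
\log_q|\mathcal W|\ \geq\ as(h-s)-(a-1)hs
=\frac{h^2}{4a}-a\Big(s-\frac h{2a}\Big)^2\ \geq\ \frac{h^2}{4a}-a .
\]
Fix $W_0\in\mathcal W$ and put $\theta=\lambda M_{W_0}$.
For every $W\in\mathcal W$ we have $\lambda M_W=\theta+t_W$, where $t_W$ is a polynomial in $\pi$ with coefficients in $K\subseteq E$.
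Consequently $t_W(A)\subseteq A$.
The polynomial $S=\sigma^l-1$ vanishes on $L$, and therefore
\[
S=g_W\,(\theta+t_W)\qquad\text{for some } g_W\in L[\sigma]\text{ with }\deg_qg_W\leq l .
\]
By cancellation, $g_W$ determines $M_W$ and hence $W$.

\emph{The list.}
Let $B=A+\theta(A)$.
Since $a^2s/2\leq l/4$, Lemma~\ref{lem:expand} and \eqref{eq:dimA} give
\[
\dim B\ \geq\ \frac mn(d+2l)-\frac l4\ \geq\ \frac mn(d+l).
\]
By choosing values on a basis of $B$, we find linear maps $y,z:B\to A$ with $\beta=y(\beta)+\theta(z(\beta))$ for all $\beta\in B$.
Define $r(\beta)=S(z(\beta))$.
For every $W\in\mathcal W$ and $\beta\in B$,
\begin{align*}
r(\beta)-g_W(\beta)
&=g_W\big(\theta(z(\beta))+t_W(z(\beta))-\beta\big)\\
&=g_W\big(t_W(z(\beta))-y(\beta)\big)\ \in\ g_W(A).
\end{align*}
Thus $\dim\,(r-g_W)(B)\leq\dim A\leq\tau$.
Lemma~\ref{lem:transfer} with $\mathcal P=\{g_W:W\in\mathcal W\}$ and $D=l$ gives $\ell\geq|\mathcal W|$, which proves \eqref{eq:goal}.
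\end{proof}

The radius in Theorem~\ref{thm:main} needs no common factor with $n$ or $m$, and $n$ need not divide $m$.
For large $u,v$ and $2\tau\leq m$, condition \eqref{eq:cond} is approximately $2n\tau>md$, whereas \eqref{eq:wz} needs approximately $(m+n-\tau)\tau>md$.
Our condition is the weaker one when $\tau>m-n$.
Since $\tau<d$, it can hold only for $m<2n$.

\begin{corollary}[Order of the Exponent]\label{cor:main}
Let $0<\epsilon<1$, and consider Gabidulin codes and radii $\tau<d$ with $w\geq\epsilon n$.
\begin{enumerate}
\item[(a)] There are $N$, $n_0$ and $c>0$, depending only on $\epsilon$, such that $\ell\geq q^{cn^2}$ whenever $n\geq n_0$, $N\mid m$ and $n\leq m\leq(1+\epsilon/2)n$.
\item[(b)] For every $\delta>0$ there are $c>0$ and a set of integers of natural density at least $1-\delta$, depending only on $\epsilon$ and $\delta$, such that $\ell\geq q^{cn^2}$ whenever $n=m$ lies in this set.
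\end{enumerate}
In both cases $\log_q\ell=\Theta(n^2)$.
\end{corollary}
\begin{proof}
(a) Take $u=\lceil15/\epsilon\rceil$, $v=u+1$ and $N=uv$.
Since $d\leq n$ and $m\leq 3n/2$, the right-hand side of \eqref{eq:cond} is at most
\[
d+\frac{\epsilon n}2+\frac{9n}{2v}+\frac{3n}u\ \leq\ d+\epsilon n\ \leq\ \min\{2\tau,m\}.
\]
So Theorem~\ref{thm:main} applies.

(b) Let $I$ be the set of primes in $[4/\epsilon,x]$ and let $T=\sum_{i\in I}1/i$.
The integers divisible by at most one prime of $I$ have density
\[
\Big(1+\sum_{i\in I}\frac1{i-1}\Big)\prod_{i\in I}\Big(1-\frac1i\Big)\ \leq\ (1+2T)e^{-T}.
\]
As $T\to\infty$ for $x\to\infty$, we can fix $x$ such that this is at most $\delta$.
Every other $n$ has distinct prime divisors $u,v\in I$, and Theorem~\ref{thm:main} gives $\log_q\ell\geq n^2/(4x^{11})-x^3$.
Discarding finitely many $n$ proves (b).

The last statement follows from $\ell\leq q^{mk}$.
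\end{proof}

\begin{example}
Let $n=m$ be a multiple of $100\cdot101$ and $d=n/2$.
Unique decoding ends at about $0.25n$, and $\tau_J\approx0.293n$.
At $\tau=0.27n$, the exponent in \eqref{eq:wz} is negative, while Theorem~\ref{thm:main} with $u=100$ and $v=101$ gives $\ell=q^{\Theta(n^2)}$.
The implied constant in the lower bound is very small.
\end{example}

\section{A Lower Bound Close to Half the Minimum Distance}
Theorem~\ref{thm:main} does not apply to binary codes with $m=2^b$.
We now treat a family that contains this case, and obtain a bound that remains useful when $w$ is much smaller than $n$.
In this section, $m=2hv$ where $v$ is a power of $p$, and
\[
K=\FF{h},\qquad L=\FF{2h},\qquad \rho=\sigma^h,\qquad \pi=\rho^2,\qquad S=\pi-1 .
\]
The ring $\Fq[\pi]$ is central in $L[\sigma]$, and $S^v=\sigma^m-1$ vanishes on $F$.

\begin{lemma}\label{lem:quadratic}
There are $\xi\in L[\sigma]$ with $\deg_q\xi\leq3h$ and $y_1,y_2\in\Fq[\pi]$ such that $(\xi-y_1)(\xi-y_2)$ vanishes on $F$, and such that $\xi$ acts on $L$ with two distinct eigenvalues in $\Fq$, each having an eigenspace of dimension $h$.
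\end{lemma}
\begin{proof}
For odd $p$, take $\xi=\rho$ and $y_1=-y_2=\pi^{(v+1)/2}$.
The product is $\pi-\pi^{v+1}$, which vanishes on $F$.
On $L$, the eigenspaces of $\rho$ for $1$ and $-1$ are one-dimensional over $K$.

Now let $p=2$.
We first find a nonzero $c\in K$ such that $c$ and $1/c$ both have trace $1$ over $\mathbb F_2$, using a known recursion (cf.\ \cite{Meyn}).
If $[K:\mathbb F_2]$ is odd, take $c=1$.
Otherwise, by induction, the subfield $K'$ with $[K:K']=2$ contains such an element $c'$.
Then $X^2+c'X+1$ is irreducible over $K'$.
Its roots $c$ and $1/c$ lie in $K$ and both have trace $c'$ over $K'$, so they have trace $1$ over $\mathbb F_2$.

By the choice of $c$, the polynomials $X^2+X+c$ and $X^2+cX+1$ are irreducible over $K$.
Let $\eta,\zeta\in L$ be roots of the first and the second, respectively, and put
\[
\xi=\eta\pi+(\zeta+\pi)\rho .
\]
With a bar denoting conjugation over $K$, we have $\eta+\bar\eta=1$, $\zeta+\bar\zeta=c$ and $\zeta\bar\zeta=1$. Hence
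\[
\xi^2=\eta^2\pi^2+\pi(\zeta+\pi)\rho+\pi(1+c\pi+\pi^2)=\pi\xi+\pi^3+\pi .
\]
Modulo $S$, the polynomial $Y^2+\pi Y+\pi^3+\pi$ equals $Y(Y+1)$.
By Hensel's lemma, it factors as $(Y-y_1)(Y-y_2)$ modulo $S^v$, with $y_1,y_2\in\Fq[\pi]$.
Substituting $Y=\xi$ shows that $(\xi-y_1)(\xi-y_2)$ vanishes on $F$.

On $L$, the map $\xi=\eta+(\zeta+1)\rho$ is $K$-linear and idempotent.
It is neither zero nor the identity, because $\eta\notin K$ and the automorphisms $1,\rho$ are linearly independent over $L$.
So both eigenspaces are one-dimensional over $K$.
\end{proof}

\begin{theorem}[Lower Bound Close to Half the Distance]\label{thm:char}
Let $m/(2h)$ be a power of $p$, where $h$ is a positive integer.
For any Gabidulin code $\Gab$ over $\FF{m}$ and any $\tau<d$ with
$\min\{2\tau,m\}\geq\frac mn(d+5h)+2h$, we have $\ell>\frac14q^{h^2}$.
In particular, if $n=m=2p^b$, then for all $k$ and $\tau<d$ with $w\geq7$,
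\[
\ell\ >\ \tfrac14\,q^{w^2/(49p^2)} .
\]
\end{theorem}
\begin{proof}
Let $j\leq v$ be the largest integer with $2hj\leq\min\{2\tau,m\}$, and let $B$ be the kernel of $S^j$ in $F$.
The kernels of $S^j$ and $S^{v-j}$ have dimensions at most $2hj$ and $2h(v-j)$, and the product of these two maps vanishes on $F$.
Thus $\dim B=2hj\geq\frac mn(d+5h)$.
As $S$ is central, $B$ is invariant under $L[\sigma]$.
The restrictions to $B$ of $\xi-y_1$ and $\xi-y_2$ from Lemma~\ref{lem:quadratic} have product zero, so their ranks sum to at most $2hj$.
Hence $\dim\,(y-\xi)(B)\leq hj\leq\tau$ for some $y\in\{y_1,y_2\}$.

Let $L=L_1\oplus L_2$ be the decomposition into eigenspaces of $\xi$, and let $W\subseteq L$ be the graph of a linear isomorphism $L_1\to L_2$.
There are $|\mathrm{GL}_h(\Fq)|>q^{h^2}/4$ such subspaces.
Each satisfies $W+\xi(W)=L$, because the eigenvalues are distinct.
Write $S=g_WM_W$, with $g_W\in L[\sigma]$ monic of $q$-degree $h$.
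From $M_Wg_WM_W=SM_W$ we also get $M_Wg_W=S$.
Put
\[
r=Sy,\qquad f_W=M_W\,\xi\,g_W .
\]
Then $\deg_qf_W\leq5h$ and $r-f_W=M_W(y-\xi)g_W$.
Since $g_W(B)\subseteq B$, it follows that $\dim\,(r-f_W)(B)\leq\tau$.

We check that $f_W$ determines $W$.
As $M_Wg_W$ vanishes on $L$, we have $g_W(L)\subseteq W$, with equality because $\dim g_W(L)\geq h$.
Therefore $f_W(L)=M_W(\xi(W))=M_W(L)$.
This space has dimension $h$ and is annihilated by $g_W$, so $g_W$ is its subspace polynomial.
Thus $f_W$ determines $g_W$, and hence $M_W$ and $W$.
Lemma~\ref{lem:transfer} with $D=5h$ gives the first claim.

For $n=m=2p^b$, the hypothesis reads $w\geq7h$.
The largest power $h$ of $p$ with this property divides $p^b$ and exceeds $w/(7p)$.
\end{proof}

For these lengths and $k>7p\sqrt n+1$, the list size thus exceeds $q^n/4$ at every radius $\tau$ with $d/2+\frac72p\sqrt n\leq\tau<d$.

\section{A Lower Bound for Radii Dividing the Length}
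Finally, we combine factorizations with the explicit construction of Raviv and Wachter-Zeh \cite{RWZ}, which is the case $w=0$ of the next theorem.
The argument shows that their list can be inserted between the two factors of each factorization.

\begin{theorem}[Lower Bound for $\tau\mid n$]\label{thm:trace}
Let $n=m$, $\tau\mid n$ and $d/2\leq\tau<d$, so that $w=2\tau-d$. With $s=\lfloor w/2\rfloor$, every Gabidulin code $\Gab$ satisfies
\[
\ell\ \geq\ \qbinom{w}{s}_q\left(\frac{q^n-1}{q^\tau-1}-(q^s-1)^2\right)
\ \geq\ \tfrac12\,q^{\lfloor w^2/4\rfloor+n-\tau}.
\]
\end{theorem}
\begin{proof}
Note that $w<\tau\leq n/2$.
Fix a subspace $Z\subseteq F$ of dimension $w$, and define the received word by $r_j^{q^\tau}=-M_Z(\alpha_j)$ for $1\leq j\leq n$.
For a subspace $W\subseteq Z$ of dimension $w-s$, write $M_Z=g_WM_W$.
Here $g_W$ is monic of $q$-degree $s$, and its root space is the $s$-dimensional space $W'=M_W(Z)$.
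For $t\in F^*$ and $0\leq i<n/\tau$, put
\[
e_i=g_W\,t^{-1}\sigma^{i\tau}\,t\,M_W .
\]
Then $e_0=M_Z$, and $e_i$ involves only $\sigma^{i\tau},\dots,\sigma^{i\tau+w}$.
Hence $\sum_{i\geq1}e_i=\sigma^\tau f$ for a polynomial $f$ of $q$-degree at most $n-2\tau+w=k-1$.
Since $\sum_i\sigma^{i\tau}$ is the trace onto $\FF{\tau}$,
\[
\big(f(\alpha_j)-r_j\big)^{q^\tau}=\sum_{i\geq0}e_i(\alpha_j)\ \in\ g_W\big(t^{-1}\FF{\tau}\big).
\]
So the codeword of $f$ lies in $\mathcal B_\tau(\mathbf r)$.

The element $\gamma=t^{q^\tau-1}$ takes $(q^n-1)/(q^\tau-1)$ values, and $e_1=g_W\gamma\sigma^\tau M_W$.
Call $(W,\gamma)$ good if $\gamma\,\sigma^\tau(W')\cap W'=\{0\}$.
For each $W$, at most $(q^s-1)^2$ values of $\gamma$ fail this condition.
The polynomial $f$ determines $e_1$, because $w<\tau$.
For a good pair, the roots of $e_1$ in $Z$ are exactly the elements of $W$, and its leading coefficient is $\gamma^{q^s}$.
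Different good pairs therefore give different codewords, which proves the first inequality.
The second follows from $s(w-s)=\lfloor w^2/4\rfloor$ and $(q^s-1)^2\leq q^{\tau-1}\leq q^{n-\tau}/2$.
\end{proof}

\begin{example}
For $n=m=1024$ and $k=201$, we have $d=824$, unique decoding radius $411$ and $\tau_J\approx571.5$.
At $\tau=512$, the bound \eqref{eq:wz} is less than one.
The explicit construction of \cite{RWZ}, applied to the subcode of dimension one, gives $q^{512}+1$ codewords.
Theorem~\ref{thm:trace} gives at least $\frac12q^{10512}$.
\end{example}

For most lengths, the exponent of the list size is thus determined up to a constant factor whenever $w$ is proportional to $n$.
The constant itself remains unknown.
Moreover, all three constructions need a large proper subfield of $\FF{m}$, so they leave open whether a quadratic exponent occurs below the Johnson radius when $n=m$ is prime.

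\end{document}
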